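# The Admissible Source Region of the Blackwell Channel Has No Finite-Letter Characterization

Claude

*Autonomous unpublished manuscript*

***Abstract*— The admissible source region of the Blackwell broadcast channel, with 12-letter source alphabets and one channel use per source letter, is shown to have no characterization that uses finitely many letters and auxiliary random variables with bounded alphabets. All deterministic broadcast channels are classified for the problem in which the sources are accompanied by independent messages and the bandwidth expansion varies. For that problem, such a characterization exists if and only if the graph of output pairs is a disjoint union of complete bipartite graphs.**

## I. Introduction

Suppose a discrete memoryless source $(S,T)$ is sent over a broadcast channel (BC) $P_{YZ|X}$. Receiver 1 must recover $S^m$ from $Y^n$, and receiver 2 must recover $T^m$ from $Z^n$. The sources for which this is possible with $n=m$ and vanishing error probability form the *admissible source region*.

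Han and Costa [1] gave an inner bound, which was corrected in [2]. Outer bounds are due to Gohari and Anantharam [3], Kramer, Liang and Shamai [4], and Khezeli and Chen [5]. The bound of [4] settles all sources on more capable BCs. On semi-deterministic BCs it settles the sources that are conditionally independent given their common part. One might expect better auxiliary random variables to remove this restriction, at least for deterministic BCs. Their capacity region has a single-letter formula [6], so the recently found failure of Marton's bound [7] is no obstacle.

We show that no finite-letter formula exists even for the Blackwell channel, whose three inputs produce $(Y,Z)=(0,0),(0,1),(1,1)$. The obstruction is arithmetic. For real $\kappa>0$, take the binary source with

$$S\le T,\qquad \Pr[S=1]=3^{-\kappa},\qquad \Pr[T=1]=(2/3)^{\kappa}. \tag{1}$$

Can this source, together with suitable private messages, fill the sum capacity $\log 3$? It can if $\kappa$ is an integer, by letting each receiver multiply $\kappa$ outputs. We prove that it cannot for any other $\kappa$. A finite-letter formula is unable to single out the integers.

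The question of what single-letterization can achieve goes back to Körner [8]. Our logical tool is Wilkie's o-minimality theorem [9], and definability was recently used for a point-to-point capacity question in [10].

The closest coding problem is non-interactive simulation [11], [12], whose secure version is known to have discrete sets of feasible parameters [13]. Our converse must also handle an encoder that sees both sources and can confine the channel inputs to a set of probability $2^{-o(n)}$. We adapt several known ideas:

- the extremality of subcubes for biased measures [14];
- entropic reverse hypercontractivity [15];
- Burkholder's test functions for martingales [16];
- conditioning on random samples [17];
- comparison with erasure channels [18].

## II. Characterizations of the Admissible Source Region

Logarithms are to base 2 unless stated otherwise. For a deterministic BC we identify each input with its output pair. Thus $\mathcal X\subseteq\mathcal Y\times\mathcal Z$ is the edge set of a bipartite graph, with components $\mathcal X_k\subseteq\mathcal Y_k\times\mathcal Z_k$. Both receivers know the index $K$ of the component containing $X$. Call the BC *rectangular* if $\mathcal X_k=\mathcal Y_k\times\mathcal Z_k$ for every $k$.

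We may add a common message $M_0$ and private messages $M_1,M_2$ with $R_0,R_1,R_2$ bits per source letter. They are uniform and independent of each other and of the source. Let $R^*(P_{ST};R_0,R_1,R_2)$ be the infimum of the bandwidth expansions $R=n/m$ that permit reliable transmission. We write $R^*(P_{ST})$ when there are no messages.

Fix all alphabets. Call a set of real vectors *finite-letter* if it is described by a first-order formula built from real constants, $+$, $\times$, $<$ and $\exp$, with quantifiers over real numbers. Call a function finite-letter if its graph is.

This definition covers information inequalities on any fixed number of letters, with finitely many auxiliary random variables whose alphabets are bounded in terms of the given alphabets. It allows Markov constraints, nested unions and intersections over distributions, closures and convex hulls. By [9], every finite-letter subset of $\mathbb R$ is a finite union of points and intervals. In particular, it cannot be countably infinite.

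*Theorem 1:* For a rectangular deterministic BC, separate source and channel coding is optimal and $R^*(P_{ST};R_0,R_1,R_2)$ has a single-letter formula. For every other deterministic BC this function is not finite-letter, even for binary $S$ and $T$.

*Theorem 2:* Consider the Blackwell channel, or any nonrectangular deterministic BC with at least two components. For each fixed $R>0$ there are finite source alphabets for which no set $\mathcal A$ satisfying

$$\{P_{ST}:R^*(P_{ST})<R\}\subseteq\mathcal A\subseteq\{P_{ST}:R^*(P_{ST})\le R\}$$

is finite-letter. For the Blackwell channel with $R=1$, alphabets of size 12 suffice.

*Remark 1:* With $R=1$, the admissible source region is such a set $\mathcal A$. So is its closure, because $R^*$ is continuous: the encoder can turn a source into a nearby one by changing few letters, and can broadcast the changes. Thus every finite-letter inner bound misses a source with $R^*<1$, and every finite-letter outer bound contains a source with $R^*>1$.

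*Remark 2:* We do not exclude descriptions with unbounded auxiliary alphabets, such as those studied in [19], or convergent sequences of bounds. For connected nonrectangular BCs other than the Blackwell channel, we prove Theorem 1 but not Theorem 2.

Both negative results follow from a coding theorem, which needs some notation. Let $\lambda>1/2$, and let $\pi$ be a probability measure on input distributions. Draw a distribution $U\sim\pi$ and then $X\sim U$, and define

$$\mathcal J(\pi)=\lambda I(U;Y)+\lambda I(U;Z)+H(X|U),\qquad \Gamma=\max_\pi \mathcal J(\pi). \tag{2}$$

The functional $\mathcal J$ is concave and weakly continuous. Call $\lambda$ *tame* if there is a finite set $\mathcal Q$ of input distributions with these properties:

1. The support of each member is a whole component, and every component occurs.
2. Distinct members have distinct $Y$-marginals and distinct $Z$-marginals.
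3. Every maximizer of $\mathcal J$ is supported in $\mathcal Q$.
4. Some maximizer $\pi^*$ has support $\mathcal Q$ and satisfies $I(U;Y)=I(U;Z)$.

Denote the common value in property 4 by $r_0$. Let $N(B)$ be the set of neighbors of $B\subseteq\mathcal Y$. For a nonrectangular BC, put

$$\gamma=\max\left\{\frac{\ln q_Z(N(B))}{\ln q_Y(B)}:\ q\in\mathcal Q,\ \emptyset\ne B\subsetneq\operatorname{supp}q_Y\right\}. \tag{3}$$

We have $\gamma>0$ because some component is not complete, and $\gamma<1$ because components are connected.Call a maximizing pair $(q,B)$ *extremal*, and call $-\ln q_Y(B)$ its *weight*. Let $\Sigma$ be the set of finite sums of weights, including $0$. It is infinite and has finitely many points in every bounded interval. For $0<\alpha<1$, let $P_\alpha$ be the binary source with

$$S\le T,\qquad \Pr[S=1]=\alpha,\qquad \Pr[T=1]=\alpha^\gamma. \tag{4}$$

*Theorem 3:* Fix a nonrectangular deterministic BC and a tame $\lambda$. Let $(S^m,T^m)$ be i.i.d. with distribution $P_\alpha$.

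(a) Suppose $-\ln\alpha\in\Sigma$. For every small $\epsilon>0$ there are $r_1\in[0,\log|\mathcal Y|]$ and $r_2\in[0,\log|\mathcal Z|]$ with

$$2\lambda r_0+r_1+r_2+\epsilon H(ST)=\Gamma \tag{5}$$

such that, for every $\eta\in(0,1)$, $n$ channel uses reliably carry $\lfloor\epsilon n\rfloor$ source letters and messages of $(1-\eta)nr_i$ bits, $i=0,1,2$.

(b) Suppose $m/n\to\epsilon>0$ along a sequence $n\to\infty$. Let $X^n,M_0,M_1,M_2$ be any finite-valued random variables such that $M_0$ is independent of $S^mT^m$ and

$$H(M_0M_1S^m|Y^n)+H(M_0M_2T^m|Z^n)=o(n). \tag{6}$$

Then

$$2\lambda H(M_0)+H(M_1M_2S^mT^m|M_0)\le n\Gamma+o(n). \tag{7}$$

If the left side is at least $n\Gamma-o(n)$, then $-\ln\alpha\in\Sigma$.

## III. Examples

We now treat particular channels and thereby prove Theorems 1 and 2.

### A. Rectangular BCs

Here $R^*$ is the infimum of the $R$ for which

$$\rho_0+\rho_1+\rho_2+I(ST;W)\le R\,H(K) \tag{8}$$
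$$R_0-\rho_0+R_1-\rho_1+H(S|W)\le R\,\mathbb E\log|\mathcal Y_K| \tag{9}$$
$$R_0-\rho_0+R_2-\rho_2+H(T|W)\le R\,\mathbb E\log|\mathcal Z_K| \tag{10}$$

hold for some $P_K$, some $\rho_i\in[0,R_i]$, and some $W$ with at most $|\mathcal S||\mathcal T|+2$ values.

For achievability, fix the type of $K^n$. This turns the BC into one common and two private bit pipes. Send a part of rate $\rho_i$ of $M_i$ on the common pipe, send the remaining parts privately, and apply Gray–Wyner coding [20] to the source.

For the converse, put

$$m\rho_0=I(M_0;K^n),\quad m\rho_1=I(M_1;K^n|M_0),\quad m\rho_2=I(M_2;K^n|M_0M_1),$$

and $W_j=K^nM_0M_1M_2S^{j-1}T^{j-1}$. The chain rule gives

$$m(\rho_0+\rho_1+\rho_2)+\sum_j I(S_jT_j;W_j)\le H(K^n),$$

and, up to rounding of the message lengths,

$$m(R_0-\rho_0+R_1-\rho_1)+\sum_j H(S_j|W_j)\le H(M_0M_1S^m|K^n).$$

By Fano's inequality the last entropy is at most $H(Y^n|K^n)+o(n)$. Receiver 2 is treated in the same way. Time sharing and the support lemma give (8)–(10).

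### B. Nonrectangular BCs

The following lemma is a form of hypercontractivity [21].

*Lemma 1:* If $q$ has connected support, there is $\varrho\in(0,1)$ such that, for all $\nu\ll q$,

$$D(\nu_Y\|q_Y)+D(\nu_Z\|q_Z)\le(1+\varrho)D(\nu\|q). \tag{11}$$

*Proof:* For $\nu\ne q$, the ratio of the left side to $D(\nu\|q)$ is continuous. It is less than 2, since equality would make $\nu/q$ a function of $y$ and also of $z$, hence constant. As $\nu\to q$, the ratio is within $o(1)$ of the corresponding ratio of $\chi^2$ divergences. That ratio depends only on the direction of $\nu-q$ and is less than 2 for the same reason. Compactness finishes the proof. ■

Let $u_k$ be uniform on $\mathcal X_k$. Take $\varrho$ valid for all $u_k$, and take $1/2<\lambda<1/(1+\varrho)$. Let $\nu$ be the distribution of $X$ given $(U,K)$. We have

$$I(U;Y)\le I(U;K)+\mathbb E D(\nu_Y\|(u_K)_Y),$$

and similarly for $Z$. Lemma 1 therefore gives

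$$\mathcal J\le 2\lambda H(K)+\mathbb E\log|\mathcal X_K|-(2\lambda-1)H(K|U)-\big(1-\lambda(1+\varrho)\big)\mathbb E D(\nu\|u_K), \tag{12}$$

with equality when $U=u_K$. So the unique maximizer has $U=u_K$ and $P_K(k)\propto|\mathcal X_k|^{1/(2\lambda)}$. Hence $\lambda$ is tame, with $\mathcal Q=\{u_k\}$ and $r_0=H(K)$.

*Proof of Theorem 1:* It remains to treat nonrectangular BCs. Consider the set of $\alpha\in(0,1)$ for which some $R_0,R_1,R_2$ satisfy

$$\Gamma\,R^*(P_\alpha;R_0,R_1,R_2)\le 2\lambda R_0+R_1+R_2+H(ST). \tag{13}$$

By Theorem 3(a) with $R_i=r_i/\epsilon$, this set contains every $\alpha\in(0,1)$ with $-\ln\alpha\in\Sigma$. By Fano's inequality and Theorem 3(b), it contains no other. It is thus countably infinite. But it would be finite-letter if $R^*$ were. ■

For the Blackwell channel we obtain

$$\Gamma=\log3,\qquad r_0=0,\qquad \gamma=\frac{\ln(3/2)}{\ln3},\qquad \Sigma=\{0,\ln3,2\ln3,\dots\}.$$

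This proves the statement about (1). It also shows that outer bounds cannot be verified mechanically.

*Corollary 1:* For the Blackwell channel, no algorithm decides, given source alphabets and a finite-letter formula with rational constants, whether the formula holds for all $(P_{ST},R_1,R_2,R)$ with $R^*(P_{ST};0,R_1,R_2)\le R$.

*Proof:* Take independent sources (1) with parameters $\kappa_1,\dots,\kappa_d>0$. Their product can meet $H(ST)+R_1+R_2=R\log3$ exactly when all the $\kappa_l$ are integers. For necessity, apply Theorem 3(b) to one factor and place the other factors in $M_1,M_2$. For sufficiency, use the code of Section IV-A, merging one block for each factor into a larger block.

Given an integer polynomial, write a formula that excludes precisely those product sources and rates for which this equality holds and $(\kappa_1,\dots,\kappa_d)$ is a root. The formula is a valid outer bound if and only if there is no root in positive integers. That question is undecidable [22]. ■

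### C. Sources Without Messages

To absorb the messages into a source with a fixed alphabet, we need a tame $\lambda$ with $r_0>0$. Section III-B provides one if there are at least two components.

*Lemma 2:* For the Blackwell channel, $\lambda=4/5$ is tame and has $r_0>0$.

*Proof:* By strict concavity of entropy, all maximizers of $\mathcal J$ have the same output marginals $p$ and $p'$. The symmetry $(y,z)\mapsto(1-z,1-y)$ gives $p(1)=p'(0)\le1/2$. This value is positive, since otherwise $X$ is constant. First-order optimality shows that every maximizer is supported on the maximizers of

$$\Psi(q)=H(q)+\lambda D(q_Y\|p)+\lambda D(q_Z\|p'). \tag{14}$$

The maximizers of $\Psi$ have full support. Otherwise some unused edge meets a used edge, and moving a small mass $t$ to it increases $\Psi$ by at least $(1-\lambda)t\log(1/t)-O(t)$.

Put $x=q(1,1)$ and $x'=q(0,0)$. For fixed $x\in(0,1)$, $\Psi$ equals $(1-\lambda)H(X)+\lambda H(Y|Z)$ plus an affine function of $x'$. It has negative second derivative in $x'$, and infinite inward slope at both ends of $[0,1-x]$. So it has a unique maximizer $x'(x)$, which is analytic in $x$ by the implicit function theorem.

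The global maximizers of $\Psi$ give a compact set of $x$-values in $(0,1)$. If this set were infinite, the analytic function $\Psi(x,x'(x))$ would be constant, and the set would be all of $(0,1)$. This contradicts compactness. Thus $\Psi$ has finitely many maximizers. They have distinct $Y$-marginals and, by symmetry, distinct $Z$-marginals.

Let $\mathcal Q$ be the union of the supports of the maximizers of $\mathcal J$. Averaging finitely many maximizers and their mirror images gives $\pi^*$. Finally, let $U$ choose uniformly between the inputs $(0,0)$ and $(1,1)$. This shows $\Gamma\ge2\lambda=1.6>\log3$, so $r_0>0$. ■

*Proof of Theorem 2:* Fix a tame $\lambda$ with $r_0>0$. Let $(S,T)\sim P_\alpha$, and let $\Phi$ be binary with $\Pr[\Phi=1]=\epsilon R$. Let $B_0,B_1,B_2$ have alphabets of size $\lceil\max(|\mathcal Y|,|\mathcal Z|)^R\rceil$. Take $(S,T),\Phi,B_0,B_1,B_2$ independent, and form the source

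$$S'=(\Phi,\Phi S,B_0,B_1),\qquad T'=(\Phi,\Phi T,B_0,B_2). \tag{15}$$

For the Blackwell channel with $R=1$, each of $S'$ and $T'$ has 12 values. Define the *score* of this source to be

$$\frac{2\lambda\big(H(\Phi)+H(B_0)\big)+H(B_1)+H(B_2)}{R}+\epsilon H(ST). \tag{16}$$

Let $\mathcal D$ be the set of $\alpha\in(0,1)$ for which there is an $\epsilon\in(0,1/R)$ with the following property: for every $\eta>0$, some distributions of the $B_i$ put (15) in $\mathcal A$ with score above $\Gamma-\eta$. If $\mathcal A$ is finite-letter, so is $\mathcal D$. It suffices to show that $\alpha\in\mathcal D$ if and only if $-\ln\alpha\in\Sigma$.

Suppose $-\ln\alpha\in\Sigma$. Fix a small $\epsilon$ with $H(\Phi)<Rr_0$. For small $\eta$, apply Theorem 3(a) with $(1+2\eta)\epsilon$ in place of $\epsilon$, and choose

$$H(\Phi)+H(B_0)=(1-3\eta)Rr_0,\qquad H(B_i)=(1-3\eta)Rr_i,\quad i=1,2.$$

Compress $(\Phi,B_0)$, $B_1$ and $B_2$ into the three messages. Send the pairs $(S,T)$ at the positions with $\Phi=1$ as the source letters, padded with dummy letters. Bandwidth expansion $(1-\eta)R$ suffices, so the source lies in $\mathcal A$. Its score tends to $\Gamma$ as $\eta\to0$.

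Conversely, suppose $\alpha\in\mathcal D$. Letting $\eta\to0$ slowly, we obtain codes for $\ell$ letters of (15) with $n/\ell\to R$, vanishing error probability, and score at least $\Gamma-o(1)$. Generate the pairs at the positions with $\Phi=1$ from an i.i.d. list. Let $(S^m,T^m)$ be its first $m=\lfloor\epsilon R\ell\rfloor$ entries. The number of entries used differs from $m$ by $O(\sqrt\ell)$ on average. Hence (6) holds with $M_0=(\Phi^\ell,B_0^\ell)$, $M_1=B_1^\ell$ and $M_2=B_2^\ell$. Theorem 3(b) gives $-\ln\alpha\in\Sigma$. ■

## IV. Proof of Theorem 3

### A. Coding

Write $-\ln\alpha$ as the sum of the weights of extremal pairs $(q_l,B_l)$, $l=1,\dots,k$. For independent inputs $X_l\sim q_l$, the pair

$$S=\prod_l \mathbf 1\{Y_l\in B_l\},\qquad T=\prod_l \mathbf 1\{Z_l\in N(B_l)\}$$

has distribution $P_\alpha$.

Encode $M_0$ by a constant-composition code over $\mathcal Q$, with composition tending to $\pi^*$. At rate $(1-\eta)r_0$, the code can be chosen reliable on both channels $U\to Y$ and $U\to Z$. For small $\epsilon$, each codeword contains $m=\lfloor\epsilon n\rfloor$ disjoint blocks of positions with symbols $q_1,\dots,q_k$.

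Consider the experiment in which the inputs are drawn independently according to the codeword symbols. The blocks then produce an i.i.d. source $(S^m,T^m)$ that is independent of $M_0$.

We use the binning lemma [23, Thm. 1]. For i.i.d. triples $(\tilde Y,\tilde Z,\xi)$, the $\tilde Y$ and $\tilde Z$ sequences can be binned at rates $b_1,b_2$ so that the pair of indices is asymptotically uniform and independent of the $\xi$ sequence, in total variation. The conditions are

$$b_1<H(\tilde Y|\xi),\qquad b_2<H(\tilde Z|\xi),\qquad b_1+b_2<H(\tilde Y\tilde Z|\xi).$$

Apply the lemma to the blocks, with $\xi=(S,T)$. Apply it separately to the remaining positions of each symbol $q$, with $\xi$ constant. In each case use rates just below $H(\tilde Y|\xi)$ and $H(\tilde Z|\tilde Y\xi)$, omitting an index if its entropy is zero. The limiting total rates satisfy $r_1+r_2=H(X|U)-\epsilon H(ST)$, which is (5).

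The encoder draws $X^n$ from this experiment, conditioned on the actual $M_0,S^m,T^m$ and on the bin indices being $M_1,M_2$. It sends an arbitrary word if this event has probability zero. The resulting joint distribution is within $o(1)$ of the experiment in total variation. Each receiver decodes $M_0$ and then computes its products and bin indices. The encoder's randomness can be fixed. This proves (a).

### B. Reduction to Independent Inputs

For any finite-valued $U$, put

$$\Lambda(U)=\lambda I(U;Y^n)+\lambda I(U;Z^n)+H(X^n|U).$$

Let $q_i$ be the distribution of $X_i$ given $UX^{i-1}$. Let $\pi_n$ be the distribution of $q_i$ when $i$ is uniform. The chain rule and concavity of entropy give

$$\Lambda(U)\le n\mathcal J(\pi_n)-\lambda\sum_i\Big[I(Y_i;X^{i-1}|UY^{i-1})+I(Z_i;X^{i-1}|UZ^{i-1})\Big]\le n\Gamma. \tag{17}$$

By (6), the left side of (7) is at most $\Lambda(M_0)+o(n)$. This proves (7).

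Now suppose (7) is tight to within $o(n)$, and take $U=M_0$. The sum in (17) is $o(n)$, and every limit point of $\pi_n$ maximizes $\mathcal J$. Let $L_i\in\mathcal Q$ be nearest to $q_i$. Then $\sum_i\mathbb E\|q_i-L_i\|_1=o(n)$.

By Pinsker's inequality, the distribution of $Y_i$ given $M_0Y^{i-1}$ is close on average to the $Y$-marginal of $L_i$. These marginals are distinct, so $L^n$ can be estimated from $M_0Y^n$ with $o(n)$ expected errors. Thus $H(L^n|M_0Y^n)=o(n)$, and likewise $H(L^n|M_0Z^n)=o(n)$. It follows that

$$n\Gamma\ge\Lambda(M_0L^n)\ge\Lambda(M_0)+(2\lambda-1)H(L^n|M_0)-o(n).$$

Hence $H(L^n|M_0)=o(n)$.

From now on let $U=M_0L^n$. Let $L_i^\eta$ be the mixture that gives weight $1-\eta$ to $L_i$ and weight $\eta$ to the uniform distribution. Then

$$\mathbb E D\Big(P_{X^n|U}\Big\|\prod_iL_i^\eta\Big)=H(L^n|M_0)+\sum_i\mathbb E D(q_i\|L_i^\eta)\le n\log\frac1{1-\eta}+o(n).$$

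Marton's inequality [24] states that a distribution at divergence $D$ from a product distribution on $\mathcal X^n$ can be coupled to it with at most $\sqrt{nD/2}$ differing coordinates on average. Let $\eta\to0$ slowly. We can then change $o(n)$ coordinates of $X^n$, on average, so that

$$P_{X^n|U}=\prod_i L_i,\qquad L_i\in\mathcal Q. \tag{18}$$

The changes have entropy $o(n)$. The new inputs therefore satisfy

$$I(S^mT^m;U)+H(S^m|Y^nU)+H(T^m|Z^nU)=o(n). \tag{19}$$

### C. Test Functions

Call a $C^2$ function $V$ on $[0,1]^2$ a *test function* if, for some constant $C$,

$$V(u,v)\le1+Cu(1-v), \tag{20}$$

and if, for all $q\in\mathcal Q$ and all $[0,1]$-valued $f$ and $g$,

$$\mathbb E_qV(f(Y),g(Z))\ge V(\mathbb E_qf,\mathbb E_qg). \tag{21}$$

Part (b) follows from the next two lemmas. The first is proved in Section V.

*Lemma 3:* If $m/n\to\epsilon>0$ and (18), (19) hold, then $V(\alpha,\alpha^\gamma)\le1$ for every test function.

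*Lemma 4:* If $\ell_0=-\ln\alpha$ is not in $\Sigma$, some test function has $V(\alpha,\alpha^\gamma)>1$.

*Proof:* We use natural logarithms. Fix $q\in\mathcal Q$. Since $\mathcal Q$ is finite, all constants can be chosen independently of $q$. For $\nu\ll q_Y$, put

$$d(\nu)=D(\nu\|q_Y),\qquad \psi(\nu)=\min\{D(\nu'_Z\|q_Z):\nu'\ll q,\ \nu'_Y=\nu\}.$$

We first show that

$$\psi(\nu)\le\gamma\,d(\nu), \tag{22}$$

with equality only if $\nu=q_Y$ or $\nu=q_Y(\cdot|B)$ for an extremal pair $(q,B)$.

Take a minimizing $\nu'$. Put $g=\nu'_Z/q_Z$ and $f(y)=\min_{z\in N(y)}g(z)$. If $\nu'(y,z)>0$ then $g(z)=f(y)$, since otherwise moving mass to another neighbor of $y$ lowers the divergence. The Gibbs variational inequality gives

$$\psi(\nu)=\mathbb E_\nu\ln f\le\gamma\,d(\nu)+\ln\|f\|_{1/\gamma},$$

where the norm is under $q_Y$. By Minkowski's inequality and (3),

$$\|f\|_{1/\gamma}\le\int_0^\infty q_Y(f>t)^\gamma\,dt\le\int_0^\infty q_Z(g>t)\,dt=1.$$

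This proves (22). Since $1/\gamma>1$, equality in Minkowski's inequality makes $f$ a multiple of an indicator $\mathbf 1_B$. Equality in the other two steps makes $B$ extremal or the whole support, and forces $\nu=q_Y(\cdot|B)$.

By connectedness, every zero-sum vector on $\operatorname{supp}q_Y$ is the $Y$-marginal of a signed measure on $\operatorname{supp}q$ with zero $Z$-marginal. This measure can be chosen linearly. Thus $\psi=0$ near $q_Y$, with a minimizer satisfying $\|\nu'-q\|=O(\|\nu-q_Y\|)$. Away from $q_Y$, $d(\nu)$ is bounded below and $D(\nu'\|q)$ is bounded above. Hence every $\nu$ has a minimizer with

$$D(\nu'\|q)\le C_1d(\nu). \tag{23}$$

Also, $\psi$ is upper semicontinuous, as one sees by holding the kernel $\nu'(z|y)$ fixed.

Let $\chi\ge0$ be smooth with $\chi(0)=1$, and let it vanish for $|x|\ge\frac12\operatorname{dist}(\ell_0,\Sigma)$. Let $w_{\max}$ be the largest weight, and put

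$$\omega(\ell)=\sum_{\sigma\in\Sigma,\ \sigma\le\ell_0+w_{\max}}\chi(\ell-\ell_0+\sigma).$$

Then $\omega$ has compact support, $\omega(0)=0$, and $\omega(\ell_0)\ge1$. For $\ell\ge0$ only terms with $\sigma<\ell_0$ contribute. Therefore $\omega(\ell-w)\ge\omega(\ell)$ for every $\ell\ge0$ and every weight $w$. Define

$$\Omega(\nu,\ell)=\mathbb E_\nu\Big[\omega\Big(\ell-\ln\frac{\nu(Y)}{q_Y(Y)}\Big)\Big]-\omega(\ell).$$

This is continuous in $\nu$, uniformly in $\ell$. Both $d(\nu)$ and $\mathbb E_\nu\ln^2(\nu/q_Y)$ are of order $\|\nu-q_Y\|^2$. Taylor's theorem therefore gives $|\Omega|\le C_2d(\nu)$.

Put $\zeta=1/(4\ell_0)$. We claim that, for all small $c>0$,

$$\gamma d(\nu)-\psi(\nu)+c\big[\zeta d(\nu)+\Omega(\nu,\ell)\big]\ge0\quad\text{for all }\nu\text{ and all }\ell\ge0. \tag{24}$$

At $\nu=q_Y(\cdot|B)$ with $(q,B)$ extremal of weight $w$, we have $d(\nu)=w$ and $\Omega=\omega(\ell-w)-\omega(\ell)\ge0$. So the bracket is nonnegative on an open neighborhood of these points, and (22) gives (24) there.

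Outside that neighborhood, $\gamma d-\psi\ge c_1d$ for some $c_1>0$. This holds near $q_Y$ because $\psi=0$, and elsewhere by strictness in (22), semicontinuity and compactness. Any $c\le c_1/C_2$ thus gives (24).

Take $c$ small enough that also $c\,\omega(\ell)\le\gamma\ell/2$ for $\ell\ge0$. For $\tau\in(0,1)$ write $\hat v=\tau+(1-\tau)v$, and define

$$V(u,v)=\left(\frac{u^{\gamma+2c\zeta}\,e^{c\,\omega(-\ln u)}}{\hat v}\right)^{p},\qquad p\ge\max\Big\{\frac3\gamma,\frac{C_1}{c\zeta}\Big\}, \tag{25}$$

with $V(0,v)=0$. This function is $C^2$. It is at most $u\hat v^{-p}$, so (20) holds. For small $\tau$,

$$V(\alpha,\alpha^\gamma)^{1/p}\ge\frac{e^{c/2}\alpha^\gamma}{\tau+(1-\tau)\alpha^\gamma}>1.$$

To check (21), take any $[0,1]$-valued $f,g$, and put $u=\mathbb E_qf$ and $v=\mathbb E_qg$. The case $u=0$ is trivial. Otherwise let $\nu=fq_Y/u$ and choose $\nu'$ as in (23). The Gibbs inequality gives $\mathbb E_{\nu'}\ln(\hat g/\hat v)\le\psi(\nu)$. A second application gives

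$$\begin{aligned}
\ln\frac{\mathbb E_qV(f,g)}{V(u,v)}
&\ge\mathbb E_{\nu'}\ln\frac{V(f,g)}{V(u,v)}-D(\nu'\|q)\\
&\ge p\big[(\gamma+2c\zeta)d(\nu)+c\,\Omega(\nu,-\ln u)-\psi(\nu)\big]-C_1d(\nu)\\
&\ge(pc\zeta-C_1)\,d(\nu)\ \ge\ 0,
\end{aligned}$$

where the third inequality is (24). ■

## V. Proof of Lemma 3

We reveal the inputs in random order and follow the posterior probabilities of one source letter. By (21), $V$ increases on average whenever the next input has its nominal distribution $L_i$ and each posterior responds only to its own receiver's output. We show that departures from this situation have negligible total effect.

Write $\xi_j=(S_j,T_j)$. Let $J$ be uniform on $\{1,\dots,m\}$ and independent of everything else. A *sample* of a sequence $G^m$ is a pair $(J',G_{J'})$ with a fresh uniform index $J'$. Entropies and conditional expectations are conditioned on $J$, and on the indices of any samples, without further mention.

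A random set $A\subseteq\{1,\dots,n\}$ has *density* $s$ if it contains each element independently with probability $s$, independently of all else. Conditioning on $X_A$ includes conditioning on $A$. We pass to subsequences freely.

### A. Conditioning on Samples

Suppose the $G_j$ take values in a fixed finite set, and let $\Theta_k$ consist of $k$ samples of $G^m$. The chain rule gives

$$\sum_{k<k_0}I(G_J;B|C\Theta_k)\le I(G^m;B|C)$$

for any random variables $B,C$. If the right side is $o(n)$, choose $k_0=o(n)$ of larger order. This shows that

$$I(G^m;B|C)=o(n)\ \Longrightarrow\ I(G_J;B|C\Theta_k)\to0\ \text{ for some }k=o(n). \tag{26}$$

Let $\Xi_k$ consist of $k$ samples of $\xi^m$. For $O\in\{X,Y,Z\}$ and $A$ of density $s$, put

$$e_n(s,k)=H(\xi_J|O_AU\Xi_k).$$

This is nonincreasing in $s$ and in $k$. Arrange that $e_n(s,\lfloor n/r\rfloor)$ converges for all three choices of $O$, all rational $s$ and all positive integers $r$. Let $e(s)$ be the limit of these limits as $r\to\infty$.

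By a diagonal choice there is $k_n=o(n)$ with $e_n(s,k_n)\to e(s)$ for all rational $s$ and all three $O$. Monotonicity then gives $e_n(s,k_n+k)\to e(s)$ for every sequence $k=o(n)$. Both conclusions extend to all $s\in(0,1)$ except the countably many jumps of the monotone functions $e$. Call the remaining densities *regular*.

Put $W=(U,\Xi_{k_n})$. Replacing $U$ by $W$ changes each conditional entropy used below by at most $2k_n=o(n)$. For regular $s$ and any $o(n)$ further samples $\Xi'$, we have

$$I(\xi_J;\Xi'|O_AW)\to0. \tag{27}$$

Combine (26), (27) and Pinsker's inequality. For $G\in\{S,T\}$ and regular $s$, we get

$$I(G^m;B|O_AW)=o(n)\ \Longrightarrow\ \mathbb E[G_J|O_AWB]-\mathbb E[G_J|O_AW]\to0\ \text{ in }L^2. \tag{28}$$

Define

$$F_S(A)=\mathbb E[S_J|X_AW],\qquad F_S'(A)=\mathbb E[S_J|Y_AW],$$
$$F_T(A)=\mathbb E[T_J|X_AW],\qquad F_T'(A)=\mathbb E[T_J|Z_AW].$$

Let $F(A)=\mathbb E[G_J|O_AW]$ denote any of these four, and put $\mu_n(s)=\mathbb EF(A)^2$. By Helly's theorem we may assume that the monotone functions $\mu_n(s)$ and $H(S_J|X_AW)$ converge pointwise, to $\mu(s)$ and $h(s)$. Remove the jumps of these limits from the regular set. Fix regular densities $a<b$.

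### B. High Degrees Are Negligible

Put $\Delta_iF=F(A\cup\{i\})-F(A\setminus\{i\})$. Differentiation in $s$ and the martingale property give

$$\mu_n'(s)=\sum_i\mathbb E(\Delta_iF)^2,\qquad\text{so}\qquad \|F\|_*^2:=\int_a^b\sum_i\mathbb E(\Delta_iF)^2\,ds\le1. \tag{29}$$

For fixed $(J,W,X^n)$, the set $A$ has an exact product distribution. We may therefore expand $F$, as a function of $A$, in the $s$-biased Fourier basis. Let $\phi_d$ be the mean square of its part of degree $d$, averaged over $(J,W,X^n)$. We use three standard facts [25, Chs. 8 and 10]:

- $\sum_d d\,\phi_d=s(1-s)\sum_i\mathbb E(\Delta_iF)^2$.
- If $A',A''$ have density $s$ and coordinatewise correlation $\rho$, then $\mathbb E F(A')F(A'')=\sum_d\rho^d\phi_d$.
- A function of degree at most $d$ satisfies $\|f\|_4\le C(s,d)\|f\|_2$, whatever the value of $n$.

Fix a small $t>0$, and let $s\in[a,b]$ be such that $s-t$ is regular. Assign each element independently to at most one of $A_0,A_1,A_2$, with probabilities $s-t,t,t$. We claim that

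$$\mathbb E\,F(A_0\cup A_1)F(A_0\cup A_2)=\mu_n(s-t)+o(1). \tag{30}$$

Let $C=(O_{A_0},W,A_1,A_2)$. Let $\hat F_j$ be the value of $F(A_0\cup A_1)$ for $J=j$, rounded to a multiple of $\eta$. By (18),

$$I(\hat F^m;O_{A_2}|C)\le I(O_{A_1};O_{A_2}|C)=o(n).$$

Let $\Theta$ be the samples of $\hat F^m$ supplied by (26). Up to errors $O(\eta)+o(1)$ in $L^2$,

$$\mathbb E[F(A_0\cup A_1)|O_{A_2}C\Theta]\approx\mathbb E[F(A_0\cup A_1)|C\Theta]=\mathbb E[G_J|C\Theta]\approx F(A_0).$$

The equality is the tower property. The last step is (28) with $B=(A_1,A_2,\Theta)$. Multiply by $F(A_0\cup A_2)$, take expectations, and let $\eta\to0$. This proves (30).

The two sets in (30) have correlation $\rho=1-t/(s(1-s))$, which is nonnegative for small $t$. From (29) and (30),

$$\frac1{s(1-s)}\sum_d\Big(d-\frac{1-\rho^d}{1-\rho}\Big)\phi_d=\mu_n'(s)-\frac{\mu_n(s)-\mu_n(s-t)}t+o(1).$$

The factor in parentheses is nonnegative, and it is at least $d/2$ when $d>1/t$. The error term is bounded by $O(1/t)$ and tends to zero for almost every $s$.

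Split $F=F^{\le}+F^{>}$ at degree $1/t$, and integrate over $[a,b]$. Since $\mu_n$ is nondecreasing, we get

$$\limsup_n\|F^{>}\|_*^2\le2\big[\mu(b)-\mu(b-t)\big]. \tag{31}$$

The right side tends to zero with $t$, because $b$ is regular.

### C. Each Posterior Responds to Its Own Output

By (18) and (19),

$$I(S^m;Z_A|Y_AW)\le H(S^m|Y^nW)+I(Y^n;Z_A|Y_AW)=o(n).$$

So (28) gives $F_S-F_S'\to0$ in $L^2$ at every regular density. For any $f$ we have

$$\sum_i\mathbb E(\Delta_if^{\le})^2\le\frac{\mathbb Ef^2}{t\,s(1-s)}. \tag{32}$$

Use (32) and dominated convergence for the low degrees, and (31) for the high degrees. Let $n\to\infty$ and then $t\to0$. The same argument applies to $T$, and so

$$\|F_S-F_S'\|_*+\|F_T-F_T'\|_*\to0. \tag{33}$$

### D. Atypical Inputs Are Negligible

Now let $q_i$ be the distribution of $X_i$ given $(X_{A\setminus\{i\}},W)$. The chain rule for divergence gives

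$$\int_0^1\sum_i\mathbb E D(q_i\|L_i)\,ds=I(X^n;W|U)=o(n).$$

The integrand is nondecreasing in $s$ by convexity, so it is $o(n)$ at each $s<1$.

Fix $\theta\in(0,1/2)$. Call $i$ *bad* if $|q_i(x)/L_i(x)-1|>\theta$ for some $x\in\operatorname{supp}L_i$. By Pinsker's inequality the expected number of bad $i$ is $o(n)$. We need the stronger statement that, for $F\in\{F_S,F_T\}$,

$$\int_a^b\sum_i\mathbb E\big[(\Delta_iF)^2\,\mathbf 1\{i\text{ bad}\}\big]\,ds\to0. \tag{34}$$

Fix a regular $s$. Let $\beta_i=\Pr[i\text{ bad}\,|\,W,X^n]$, where the probability is over $A$. Choose $\eta_n\downarrow0$ with $\sum_i\mathbb E\beta_i\le\eta_n^2n$, and put $A^*=\{i:\beta_i>\eta_n\}$. This set does not depend on $A$, and $\mathbb E|A^*|\le\eta_nn$. Thus $H(A^*,X_{A^*})=o(n)$.

By (28), the function $\tilde F(A)=\mathbb E[G_J|X_A,W,A^*,X_{A^*}]$ satisfies $F-\tilde F\to0$ in $L^2$. For fixed $(J,W,X^n)$, it does not depend on $A\cap A^*$. Hence $\Delta_i\tilde F^{\le}=0$ for $i\in A^*$, and (32) gives

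$$\mathbb E\sum_{i\in A^*}(\Delta_iF^{\le})^2\le\frac{\mathbb E(F-\tilde F)^2}{t\,s(1-s)}\to0.$$

For $i\notin A^*$, the Cauchy–Schwarz inequality and the fourth-moment bound give

$$\mathbb E_A\big[(\Delta_iF^{\le})^2\,\mathbf 1\{i\text{ bad}\}\big]\le\sqrt{\eta_n}\;C(s,1/t)^2\,\mathbb E_A(\Delta_iF^{\le})^2.$$

Sum over $i$, and use (32) and dominated convergence. This proves (34) for $F^{\le}$. Equation (31) then proves it for $F$.

### E. The Test Function Increases

Write $\mathbf F=(F_S,F_T)$, and let $v_n(s)=\mathbb EV(\mathbf F(A))$. Then

$$v_n'(s)=\sum_i\mathbb E\big[V(\mathbf F(A\cup\{i\}))-V(\mathbf F(A\setminus\{i\}))\big].$$

In the $i$th term, condition on $(J,W,X_{A\setminus\{i\}})$. Put $\mathbf f=\mathbf F(A\setminus\{i\})$. The increment $\delta=\Delta_i\mathbf F$ is a function of $X_i$, with $\mathbb E_{q_i}\delta=0$. Define the remainder

$$r(d)=V(\mathbf f+d)-V(\mathbf f)-\nabla V(\mathbf f)\cdot d.$$

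The conditional value of the $i$th term is $\mathbb E_{q_i}r(\delta)$. With $C$ now denoting constants that depend only on $V$, we have

$$|r(d)-r(d')|\le C(|d|+|d'|)\,|d-d'|.$$

If $i$ is bad, we use $\mathbb E_{q_i}r(\delta)\ge-C\,\mathbb E_{q_i}|\delta|^2$.

Suppose $i$ is not bad. Use the $L^2(L_i)$ norm, which is within a factor of 2 of the $L^2(q_i)$ norm. Put

$$\tilde\delta=\big(\mathbb E_{L_i}[\delta_1|Y_i],\ \mathbb E_{L_i}[\delta_2|Z_i]\big),\qquad \bar\delta=\mathbb E_{L_i}\delta,\qquad \delta'=(\Delta_iF_S',\Delta_iF_T').$$

Then $|\bar\delta|\le\theta\|\delta\|$ and $\mathbf f+\tilde\delta\in[0,1]^2$. By (21),

$$\mathbb E_{L_i}r(\tilde\delta)\ge r(\bar\delta)\ge-C\theta^2\|\delta\|^2.$$

The components of $\delta'$ are functions of $Y_i$ and $Z_i$, respectively. Conditional expectation is the best such approximation, so $\|\delta-\tilde\delta\|\le\|\delta-\delta'\|$. Replacing $\tilde\delta$ by $\delta$ and $L_i$ by $q_i$, we obtain

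$$\mathbb E_{q_i}r(\delta)\ge-C\big(\theta\|\delta\|^2+\|\delta\|\,\|\delta-\delta'\|\big).$$

Sum over $i$, integrate over $[a,b]$, and apply the Cauchy–Schwarz inequality with (29), (33) and (34). Since $\theta$ is arbitrary,

$$\liminf_n\big[v_n(b)-v_n(a)\big]\ge0. \tag{35}$$

### F. The Endpoints

At density $a$, independence of the source letters and (19) give

$$I(\xi_J;X_AW)\le\frac1mI(\xi^m;X_AW)\le\frac{a\log|\mathcal X|}{\epsilon}+o(1).$$

By Pinsker's inequality,

$$v_n(a)\ge V(\alpha,\alpha^\gamma)-O(\sqrt a)-o(1). \tag{36}$$

Now let $A$ have density $b$. We show that little dependence between $S_J$ and $T_J$ remains. Take $\varrho$ in Lemma 1 valid for all of $\mathcal Q$. Let $A^+$ be an independent set of density $\varrho$, and let $\tilde Y_i$ be $Y_i$ if $i\in A^+$ and an erasure otherwise. Let $\Theta$ consist of $k$ fresh samples of $S^m$.

For $i\notin A$, put $C_i=(U,X_A,Z^{i-1},\tilde Y_{i+1}^n)$. Given $C_i$, the input $X_i$ has distribution $L_i$. Averaging (11) over the values of $(\Theta,C_i)$ gives

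$$\begin{aligned}
I(\Theta;Z_i|C_i)&\le\varrho\,I(\Theta;Y_i|C_i)+2I(\Theta;Z_i|Y_iC_i)\\
&\le I(\Theta;\tilde Y_i|C_i)+2I(\Theta;Z_i|UX_AY^nZ^{i-1}),
\end{aligned}$$

where the second step uses (18). Sum over $i\notin A$. The differences $I(\Theta;Z_i|C_i)-I(\Theta;\tilde Y_i|C_i)$ telescope, and the last terms add up to at most $2H(S^m|Y^nU)$. Hence

$$H(\Theta|UX_AZ^n)\ge H(\Theta|UX_{A\cup A^+})-2H(S^m|Y^nU). \tag{37}$$

The set $A\cup A^+$ has density $b+\varrho(1-b)<1$. Let $A'$ have a larger regular density $b'<1$. Choose $k=o(n)$ of larger order than $k_n$ and the left side of (19). Then

$$\begin{aligned}
k\,H(S_J|X_AWT^m)&\ge H(\Theta|X_AWT^m)\\
&\ge H(\Theta|UX_AZ^n)-o(k)\\
&\ge H(\Theta|X_{A'}W)-o(k)\\
&\ge k\,h(b')-o(k).
\end{aligned}$$

The last three steps use (19), (37), and the chain rule with (27), respectively. Since $h$ is nonincreasing,

$$\limsup_n I(S_J;T_J|X_AW)\le h(b)-h(1^-).$$

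The event $\{S_J=1,T_J=0\}$ has probability zero. Under the product of the two posteriors it has probability $F_S(1-F_T)$. Pinsker's inequality and (20) therefore give

$$v_n(b)\le1+C\sqrt{h(b)-h(1^-)}+o(1). \tag{38}$$

Combine (35), (36) and (38), and let $a\to0$ and $b\to1$ through regular values. The result is $V(\alpha,\alpha^\gamma)\le1$. ■
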